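# Short Proofs for Multiplicative Metric Fairness Under Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossé [5] proved that if independently randomized classifiers are multiplicative metric fair, then their conjunction is fair with respect to the sum of their metrics and their disjunction is fair with respect to the maximum, and that neither bound can be lowered at any given pair of individuals. We give a simpler proof. The disjunction bound, which is the difficult part, follows for any number of classifiers from writing the probability of a union in two ways. One family of examples attains both bounds exactly. We also prove Mossé's other main result, the tight earth-mover bound on the geometric mean acceptance probabilities of finite groups. There, a classical explicit construction replaces the appeal to linear programming duality. Both proofs are self-contained.

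**2012 ACM Subject Classification** Mathematics of computing → Probability and statistics

**Keywords and phrases** metric fairness, functional composition, earth-mover distance

## 1 Introduction

A *classifier* $C$ is a randomized rule which either accepts or rejects each member $u$ of a set $\mathcal U$ of individuals. For instance, $C$ might decide which job applicants are interviewed. We write $p(u)=\Pr[C(u)=1]$ for the probability that $u$ is accepted.

Dwork, Hardt, Pitassi, Reingold, & Zemel [2] proposed that a metric $d$ on individuals should limit how differently they are treated. The *additive* form of this requirement is $|p(u)-p(v)|\le d(u,v)$. Our subject is the form which limits ratios:

▶ **Definition 1** (Multiplicative metric fairness [2, 5]). *Let $d:\mathcal U\times\mathcal U\to\mathbb R^{\ge0}$ be a metric. We call $C$* multiplicative metric fair *for $d$, or simply $d$-fair, when*

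$$p(u)\le e^{d(u,v)}\,p(v)\qquad\text{for all }u,v\in\mathcal U. \tag{1}$$

Mossé [5] determined what (1) guarantees for groups of individuals and for systems built from several classifiers. We recall the two settings before stating his theorems.

### Group fairness

A *group* is a finite nonempty subset of $\mathcal U$. The treatment of a group $A$ is measured by the geometric mean $p_\Pi(A)=\prod_{a\in A}p(a)^{1/|A|}$.

▶ **Definition 2** (Geometric metric fairness [5]). *Given a metric $D$ on a collection of groups, we call $C$* geometric metric fair *for $D$ when $p_\Pi(A)\le e^{D(A,B)}p_\Pi(B)$ for all $A,B$ in the collection.*

### Fairness under functional composition

An applicant may need the approval of every interviewer at a firm, or an offer from just one of several firms. Dwork & Ilvento [3] modeled such situations as follows.

▶ **Definition 3.** *For classifiers $C_1,\dots,C_k$, put*

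$$C_{AND}(u)=C_1(u)\wedge\dots\wedge C_k(u),\qquad C_{OR}(u)=C_1(u)\vee\dots\vee C_k(u).$$

As in [5], the classifiers being composed use mutually independent randomness.

### Our results

We give short proofs of the following statements, which are Theorems 9 and 10 of [5]. Here $\mathsf{EMD}_d(A,B)$ is the earth-mover distance between the uniform distributions on $A$ and $B$ (Definition 6).

▶ **Theorem 4** (Groups). *Let $d$ be a metric on $\mathcal U$. Every $d$-fair classifier is geometric metric fair for $\mathsf{EMD}_d$. This is tight: given groups $A,B$, some $d$-fair classifier with everywhere positive acceptance probabilities satisfies*

$$p_\Pi(A)=e^{\mathsf{EMD}_d(A,B)}\,p_\Pi(B).$$

▶ **Theorem 5** (Functions). *Let $d_1,\dots,d_k$ be metrics on $\mathcal U$. If $C_1,\dots,C_k$ are independent and each $C_i$ is $d_i$-fair, then:*

- *$C_{AND}$ is $d_\Sigma$-fair, where $d_\Sigma=\sum_i d_i$.*
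- *$C_{OR}$ is $d_{\max}$-fair, where $d_{\max}=\max_i d_i$.*

*Both bounds are tight. Given any $d_1,\dots,d_k$, either composition, and any $u,v\in\mathcal U$, there are $d_i$-fair classifiers whose composition is fair for no metric that is smaller at $(u,v)$ than the stated one.*

As in the proofs in [5], the extremal classifiers are chosen for the pair being compared. Remark 8 shows that this dependence is unavoidable in Theorem 5.

Our main contribution is the proof of Theorem 5. Its OR bound is a chain of two inequalities, with no induction, case distinction, or division. Its examples need no auxiliary parameters and work for arbitrary metrics.

We compare with earlier arguments in §1.1 and fix notation in §1.2. Theorem 4 is proved in §2 and Theorem 5 in §3. These two sections can be read in either order.

### 1.1 Related work

The only earlier proof of Theorem 5 that we know is Mossé's [5, §3.2]. For OR, it reduces to two classifiers and orders the two individuals by their chance of acceptance. It then shows that if the acceptance ratio of the composition exceeds that of the first classifier, it is below that of the second. This takes a sequence of cross-multiplications and an auxiliary inequality between rejection probabilities. Tightness is a separate calculation with three parameters, carried out for two nearby distances. We replace both arguments, and keep the one-line argument of [5] for the AND bound.

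Our ingredients are familiar in other settings. Splitting a union according to the first event that occurs is a textbook device. The resulting inequality $F(tx)\ge tF(x)$ in §3.2 is also a special case of the concavity, along nonnegative directions, of the multilinear extension of a submodular function; see Calinescu, Chekuri, Pál, & Vondrák [1]. The functions $e^{-d(w,\cdot)}$ in our examples are weights of the kind used in the exponential mechanism of McSherry & Talwar [4].

For Theorem 4, our upper bound is the argument of [5] written in logarithms. For tightness, [5] rescales a bounded metric, invokes the additive theorem of Dwork et al. [2, Theorem 3.3], and exponentiates the resulting classifier. That theorem rests on strong linear programming duality. We instead write the classifier down, using the construction of a potential from chains due to Rockafellar [6] and Rüschendorf [7] (see also [8, Theorem 5.10]). We claim no novelty for this construction. Its use here removes both the external theorem and the need for a bounded metric.

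None of these works is needed to check the proofs below.

### 1.2 Notation

We specify a classifier by its acceptance probabilities $p:\mathcal U\to[0,1]$, and write $p_i$, $p_{AND}$, $p_{OR}$ for those of $C_i$, $C_{AND}$, $C_{OR}$. The set $\mathcal U$ may be infinite. Metrics take finite values, but they may be unbounded and may vanish on distinct individuals.

All our extremal examples come from one observation: for each $w\in\mathcal U$,

$$x\mapsto e^{-d(w,x)}\quad\text{is $d$-fair.} \tag{2}$$

Indeed, (1) for this function is the triangle inequality $d(w,v)\le d(w,u)+d(u,v)$.

## 2 Treatment of groups

▶ **Definition 6** (Earth-mover distance). *A* flow *from a group $A$ to a group $B$ is a nonnegative matrix $(f_{a,b})_{a\in A,\,b\in B}$ with all row sums $1/|A|$ and all column sums $1/|B|$. Its* cost *is $\sum_{a,b}f_{a,b}\,d(a,b)$. The least cost of a flow is $\mathsf{EMD}_d(A,B)$.*

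The least cost is attained because the flows form a nonempty compact set.

**Proof of Theorem 4.** Fix a flow $f$ of least cost. A $d$-fair $p$ which vanishes somewhere vanishes everywhere, and then the bound is trivial. Otherwise,

$$\ln\frac{p_\Pi(A)}{p_\Pi(B)}=\sum_{a,b}f_{a,b}\ln\frac{p(a)}{p(b)}\le\sum_{a,b}f_{a,b}\,d(a,b)=\mathsf{EMD}_d(A,B). \tag{3}$$

Call a pair $(a,b)$ *used* if $f_{a,b}>0$. For equality in (3), it suffices to find a positive $d$-fair $p$ with $p(a)\ge e^{d(a,b)}p(b)$ on every used pair.

For a nonempty list $s=((a_1,b_1),\dots,(a_m,b_m))$ of used pairs, with repetitions allowed, and for $x\in\mathcal U$, let

$$L_s(x)=\sum_{j=1}^m\big(d(a_j,b_{j+1})-d(a_j,b_j)\big),\qquad\text{where }b_{m+1}=x.$$

Thus $L_s(x)$ is $d(a_m,x)$ plus a constant. With $M=\max_{a\in A,\,b\in B}d(a,b)$, define

$$p(x)=\sup_s\,e^{-M-L_s(x)}>0.$$

*The values of $p$ are at most $1$.* Take $b_{m+1}=b_1$, and for each $j$ move mass $\epsilon$ from entry $(a_j,b_j)$ of $f$ to entry $(a_j,b_{j+1})$. Row and column sums are preserved, so for small $\epsilon>0$ the result is a flow. The cost changes by $\epsilon L_s(b_1)$, so optimality gives $L_s(b_1)\ge0$. Hence, for every $x$,

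$$L_s(x)=L_s(b_1)+d(a_m,x)-d(a_m,b_1)\ge-M.$$

*The classifier is $d$-fair.* Each function in the supremum is a positive multiple of $e^{-d(a_m,x)}$, so it satisfies (1) by (2). Taking suprema preserves (1).

*Used pairs attain the bound.* Appending a used pair $(a,b)$ to any list $s$ gives a list $s'$ with $L_{s'}(a)=L_s(b)-d(a,b)$. Therefore $p(a)\ge e^{d(a,b)}p(b)$. ◀

## 3 Functional composition

### 3.1 Additive metric fairness under functional composition

Dwork & Ilvento [3] showed that an OR of classifiers can violate additive fairness for a metric that all of them respect. A small case shows how differently gaps and ratios behave.

▶ **Example 7.** Let two independent classifiers each accept $u$ with probability $1/2$ and $v$ with probability $1/4$. Their OR accepts $u$ with probability $3/4$ and $v$ with probability $7/16$. The gap grows from $1/4$ to $5/16$, while the ratio falls from $2$ to $12/7$.

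In this example, halving every chance of acceptance leaves at least half the chance of some acceptance. The same holds for any factor $t\in[0,1]$, and this drives the proof below.

### 3.2 Multiplicative metric fairness under functional composition

**Proof of Theorem 5.** Fix $u,v\in\mathcal U$.

*AND.* Multiplying the inequalities $p_i(u)\le e^{d_i(u,v)}p_i(v)$ gives $p_{AND}(u)\le e^{d_\Sigma(u,v)}p_{AND}(v)$.

*OR.* If independent events have probabilities $x_1,\dots,x_k$, then at least one occurs with probability

$$F(x)=1-\prod_i(1-x_i)=\sum_i x_i\prod_{j<i}(1-x_j),$$

where the sum splits according to the first event that occurs. The first expression shows that $F$ is nondecreasing in each coordinate on $[0,1]^k$. The second shows that $F(tx)\ge tF(x)$ for $t\in[0,1]$, because $1-tx_j\ge1-x_j\ge0$.

Take $t=e^{-d_{\max}(u,v)}$ and $x_i=p_i(u)$. Fairness gives $p_i(v)\ge tx_i$ for every $i$, so

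$$p_{OR}(v)\ \ge\ F(tx)\ \ge\ tF(x)\ =\ e^{-d_{\max}(u,v)}\,p_{OR}(u).$$

*Tightness.* Let $p_i=e^{-d_i(u,\cdot)}$, which is $d_i$-fair by (2). Then

$$p_{AND}(u)=1,\qquad p_{AND}(v)=e^{-d_\Sigma(u,v)}.$$

For OR, keep one of these classifiers for which $d_i(u,v)$ is largest, and let the others reject everyone, which is fair for every metric. Then

$$p_{OR}(u)=1,\qquad p_{OR}(v)=e^{-d_{\max}(u,v)}.$$

In each case, (1) fails for any smaller distance between $u$ and $v$. ◀

The following remarks concern the meaning of tightness and are not part of the proof.

▶ **Remark 8.** In general, no single choice of classifiers is extremal at all pairs at once. Let $\mathcal U$ have three members, at mutual distance $1$ in every $d_i$. The stated metric for the composition then has one value $c\in\{k,1\}$ on all three pairs. If the composition rejects everyone, it is fair for every metric. Otherwise, the logarithms of its three acceptance probabilities lie in an interval of length $c$, so two of them differ by at most $c/2$. Lowering that pair's distance to $c/2$ gives a metric for which the composition is still fair.

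▶ **Remark 9.** The OR bound cannot be improved by forbidding zero probabilities. In the example above, replace each always-rejecting classifier by one which accepts everyone with probability $\epsilon>0$. Then $p_{OR}(u)=1$ and $p_{OR}(v)\le e^{-d_{\max}(u,v)}+k\epsilon$. So any given distance below $d_{\max}(u,v)$ is ruled out once $\epsilon$ is small enough.
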